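\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hp}{\hat{p}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The Price of Not Knowing $\alpha$\\in Batch Universal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional regret-capacity theorem gives a different minimax predictor for each R\'enyi order $\alpha$. We determine the cost of using one predictor for all $\alpha\ge1$. If the minimax batch $\alpha$-regret of a class on a finite alphabet is at most $\eps\alpha$ for every $\alpha$, then a single predictor achieves $(1+o(1))\sqrt{\eps/2}\,\alpha$ for every $\alpha$, as $\eps\to0$. An example shows that neither the square root nor the constant can be improved. For memoryless sources on a fixed number $k$ of symbols, with $n\to\infty$ training batches of any length, the best $\eps$ is of order $1/n$, but the best slope of a single predictor is asymptotically $\sqrt{k-1}/(e\sqrt n)$. If the symbol probabilities are bounded away from zero and the batch length grows faster than $\log n$, the best slope is asymptotically $(\log n)/n$.
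\end{abstract}

\section{Introduction}

A predictor can be judged on a typical sequence or on the least favorable one. Under logarithmic loss both criteria have a long history, see e.g.~\cite{merhav}. They are the two ends of the family of $\alpha$-regrets, which are defined through the R\'enyi divergence of order $\alpha\ge 1$~\cite{yagli,alphanml}. For memoryless sources without training data, the designer hardly has to choose among them. The minimax average and worst-case regrets grow logarithmically and differ by a bounded amount~\cite{xie97,xie00}, so one predictor attains the leading term at every order.

In batch universal prediction~\cite{batch}, the predictor sees $n$ independent training batches of length $\ell$ before predicting a further one. Bondaschi and Gastpar~\cite{source} proved that the minimax batch $\alpha$-regret is a maximal conditional Sibson's mutual information, and that it is attained by a conditional $\alpha$-NML predictor. The journal version~\cite{journal} also contains sharp asymptotics for the average regret, and an earlier form of the theorem for $\alpha=1$ is due to Komaki~\cite{komaki}. These results treat one order at a time, and the optimal predictor depends on that order.

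In this paper, we ask how far the theorem can be strengthened to cover all orders with one predictor. The natural benchmark is a bound that is linear in $\alpha$. For memoryless sources, the minimax $\alpha$-regret is of order $\alpha/n$ for $1\le\alpha\le n$. Moreover, a linear bound for a single predictor says exactly that its pointwise regret has a sub-Gaussian upper tail.

The general answer is a square root. If each order separately admits regret $\eps\alpha$, then mixing the minimax predictors over a shifted chi-square distribution on $\alpha$ gives the slope $(1+o(1))\sqrt{\eps/2}$ as $\eps\to0$ (Theorem~\ref{thm:upper}). We construct classes on which no predictor does better (Theorem~\ref{thm:example}).

The square root already appears for memoryless sources on a fixed alphabet of size $k$. As $n\to\infty$, the best slope is asymptotically $\sqrt{k-1}/(e\sqrt n)$, whatever the batch length. This comes from an exact trade-off: for $\log n\ll m\ll n$, an average regret of $(k-1)m/n$ allows a vanishing $\alpha$-regret up to $\alpha\approx em$, and no further (Theorem~\ref{thm:iid}). In the interior of the simplex, and for $\ell\gg\log n$, the best slope is asymptotically $(\log n)/n$ for every fixed $k$ (Theorem~\ref{thm:interior}). Thus, over the orders $1\le \alpha\le n$, the best single predictor misses the conditional capacity by a factor $\Theta(\sqrt n)$ in the first case and $\Theta(\log n)$ in the second.

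The closest earlier result that we know is due to Mourtada~\cite{mourtada}. He studies the deviations of the Kullback-Leibler loss in the estimation of a discrete distribution. He shows that estimators that are optimal in expectation lose a factor $\log\log(1/\delta)$ in the deviation term at confidence $1-\delta$. Our lower bound for memoryless sources uses the same device, a point mass and a source near it, and the smoothing of our auxiliary predictors grows with $\alpha$ as his grows with the confidence. The $\alpha$-regret also weighs the deviations of the test batch, and the loss turns out to be polynomial in $n$. Other precedents are the gap between single and multiple confidence levels in mean estimation~\cite{devroye} and the logarithmic cost of adaptation found by Lepskii~\cite{lepski}.

\section{Batch Prediction at All Orders}

We use the setting of~\cite{source}. Let $\mathcal X$ be a finite alphabet and let $\mathcal P=\{p_\theta:\theta\in\Theta\}$ be a class of distributions on $\mathcal X^\ell$. The training batches $X^n=(X_1,\dots,X_n)$ and the test batch $Y$ are independent with distribution $p_\theta$. A predictor is any conditional distribution $\hp(y|x^n)$. Its pointwise regret and its batch $\alpha$-regret are
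\begin{equation}
L=\log\frac{p_\theta(Y)}{\hp(Y|X^n)},\quad
R_\alpha(\hp,\theta)=\frac{\log\E\, e^{(\alpha-1)L}}{\alpha-1},
\end{equation}
with $R_1(\hp,\theta)=\E L$. Logarithms are natural, and $\log^+=\max\{\log,0\}$. Since $R_\alpha(\hp,\theta)$ is a R\'enyi divergence between two laws of $(X^n,Y)$, it is nonnegative, nondecreasing in $\alpha$, and convex and lower semicontinuous in $\hp$~\cite{vanerven}. We write
\begin{equation}
R_\alpha(\hp)=\sup_\theta R_\alpha(\hp,\theta),\qquad C_\alpha=\min_{\hp}R_\alpha(\hp).
\end{equation}
When a capacity-achieving prior exists, $C_\alpha$ is the conditional Sibson capacity, and a conditional $\alpha$-NML predictor attains it~\cite[Theorem 4]{source}.

\begin{dfn}[Regret slope]
The slope of a predictor is $\sigma(\hp)=\sup_{\alpha\ge1}R_\alpha(\hp)/\alpha$. The \emph{minimal slope} and the \emph{capacity slope} of the class are
\begin{equation}
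\sigma^*\triangleq\inf_{\hp}\sigma(\hp),\qquad \eps^*\triangleq\sup_{\alpha\ge1}\frac{C_\alpha}{\alpha}.
\end{equation}
\end{dfn}

The two quantities differ only in whether the predictor is chosen before or after $\alpha$, so $\eps^*\le\sigma^*$. Note also that $\sigma(\hp)\le\sigma$ if and only if $\E e^{\lambda(L-\sigma)}\le e^{\sigma\lambda^2}$ for all $\lambda\ge0$ and all $\theta$. The same kind of linear bound on R\'enyi divergences defines concentrated differential privacy~\cite{bun}.

All our lower bounds on $\sigma^*$ come from the following change of measure.

\begin{lem}\label{lem:two}
Fix $\hp$ and two sources $p_0,p_1\in\mathcal P$, and let $Q(y)=\sum_{x^n}p_0(x^n)\hp(y|x^n)$. Then $D(p_0\|Q)\le R_1(\hp)$. Let $E\subseteq\mathcal X^\ell$ be such that
\begin{equation}
H\triangleq nD(p_0\|p_1)-\log p_1(E)\in(0,\infty).
\end{equation}
Then, for every $\alpha>1$,
\begin{equation}\label{eq:two}
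\log\frac{p_1(E)}{Q(E)}\le R_\alpha(\hp)+\frac{H}{\alpha-1}.
\end{equation}
In particular, if $\sigma>0$ and $\sigma(\hp)\le\sigma$, then
\begin{equation}\label{eq:twoslope}
Q(E)\ge p_1(E)\,e^{-\sigma-2\sqrt{\sigma H}}.
\end{equation}
\end{lem}
\begin{IEEEproof}
The first claim follows from convexity. Keeping only the terms with $y\in E$ and using H\"older's inequality,
\begin{equation*}
e^{(\alpha-1)R_\alpha(\hp)}\ge\E_{X^n\sim p_0}\left[\frac{p_1(X^n)}{p_0(X^n)}\,\frac{p_1(E)^\alpha}{\hp(E|X^n)^{\alpha-1}}\right].
\end{equation*}
By Jensen's inequality, applied twice, the logarithm of the right side is at least
\begin{equation*}
-nD(p_0\|p_1)+\alpha\log p_1(E)-(\alpha-1)\log Q(E).
\end{equation*}
This is \eqref{eq:two}. The choice $\alpha=1+\sqrt{H/\sigma}$ gives \eqref{eq:twoslope}.
\end{IEEEproof}

For the upper bounds, large orders are handled through a pointwise estimate.

\begin{lem}\label{lem:tail}
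Suppose that, under $p_\theta$, $L\le b+2\sqrt{\rho S}$ for constants $b,\rho\ge0$ and a random variable $S\ge0$. Then, for $\alpha>1$ and $\gamma>0$,
\begin{equation}
R_\alpha(\hp,\theta)\le b+\frac{(\alpha-1)\rho}{\gamma}+\frac{\log\E e^{\gamma S}}{\alpha-1}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Use $2\sqrt{\rho S}\le(\alpha-1)\rho/\gamma+\gamma S/(\alpha-1)$.
\end{IEEEproof}

To produce such estimates, let $G_\rho=W^2/(2\rho)$, where $W$ is standard Gaussian. The classical integral $\int_0^\infty e^{-u^2-s/u^2}du=\frac{\sqrt\pi}{2}e^{-2\sqrt s}$ gives, for constants $s,c\ge0$,
\begin{align}
\E\, e^{-s/G_\rho-cG_\rho}&=(1+c/\rho)^{-1/2}e^{-2\sqrt{(\rho+c)s}}\notag\\
&\ge\exp\Big\{-\frac{c}{2\rho}-2\sqrt{(\rho+c)s}\Big\}.\label{eq:chi}
\end{align}

\section{The Square-Root Theorem}

The capacity slope controls the minimal slope, with no assumption on the structure of the class.

\begin{thm}\label{thm:upper}
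Let $\mathcal X$ be finite, let $\mathcal P$, $n$ and $\ell$ be arbitrary, and let $0<\eps\le\frac12$. If $\eps^*\le\eps$, then
\begin{equation}
\sigma^*\le\sqrt{\eps/2}+O\big(\eps^{2/3}\log(1/\eps)\big),
\end{equation}
where the implied constant is universal.
\end{thm}
\begin{IEEEproof}
For each integer $j\ge1$, let $\hp_j$ be minimax at order $1+j$, and let $L_j$ be its pointwise regret. Put
\begin{equation*}
\rho=\sqrt{\eps/2},\quad a=\lceil\eps^{-1/3}\rceil,\quad J=a+\lceil G_\rho\rceil,
\end{equation*}
and let $\hp=\sum_j\Pr(J=j)\,\hp_j$. Note that $\eps/(2\rho)=\rho$.

For $\alpha\le1+a$, convexity in the predictor and monotonicity in the order give
\begin{equation*}
R_\alpha(\hp)\le\E_J\, C_{1+J}\le\eps\Big(a+2+\frac1{2\rho}\Big)=\rho+O(\eps^{2/3}).
\end{equation*}

For $\alpha>1+a$, fix $\theta$ and define
\begin{equation*}
V=\sum_{j\ge1}\frac{e^{jL_j-j(1+j)\eps}}{j(j+1)},\qquad S=\log^+V.
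\end{equation*}
Since $C_{1+j}\le(1+j)\eps$, we have $\E V\le1$, and hence $\E e^S\le2$. Each term of $V$ is at most $e^S$, so that
\begin{equation*}
L_j\le(1+j)\eps+\frac Sj+\frac{2\log(1+j)}{j}\quad\text{for all } j.
\end{equation*}
Since $\max\{a,G_\rho\}\le J\le G_\rho+a+1$, it follows that
\begin{equation*}
L_J\le\eps G_\rho+\frac S{G_\rho}+(a+2)\eps+\frac{2\log(1+a)}a.
\end{equation*}
Now $e^{-L}=\E_J\, e^{-L_J}$, and $S$ does not depend on $J$. Therefore \eqref{eq:chi} gives $L\le b+2\sqrt{(\rho+\eps)S}$, where
\begin{equation*}
b=\rho+(a+2)\eps+\frac{2\log(1+a)}a=O\big(\eps^{1/3}\log(1/\eps)\big).
\end{equation*}
Lemma~\ref{lem:tail} with $\gamma=1$ yields
\begin{equation*}
\frac{R_\alpha(\hp,\theta)}{\alpha}\le\rho+\eps+\frac ba+\frac{\log2}{a^2},
\end{equation*}
which is the claimed bound.
\end{IEEEproof}

The next example shows that the leading term is exact.

\begin{thm}\label{thm:example}
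For every large $n$ there is a finite class, with $\ell=1$ and $O(\log^2 n)$ symbols, such that
\begin{equation}
\eps^*\le\frac{2+\log n}{n},\qquad \sigma^*\ge(1-o(1))\sqrt{\frac{\log n}{2n}}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $K=\log n$ and $N=\lfloor\frac34K^2\rfloor$. For $1\le j\le N$, put $s_j=e^{j/K}$ and $\lambda_j=1-e^{-s_j/n}$. On the alphabet $\{0,\dots,N\}$, let $p_0$ be the point mass at $0$. Let $p_j$ give probability $\lambda_j$ to $j$ and $1-\lambda_j$ to $0$. Below we use twice that a sum of consecutive values of a nonnegative unimodal function differs from the corresponding integral by at most the maximum of the function.

Fix $\alpha>1$. If some $j\ne0$ occurs in $x^n$, predict with $p_j$. Otherwise, assign $1/Z$ to $0$ and $\lambda_je^{-s_j/\alpha}/Z$ to each $j\geq 1$. The normalization satisfies
\begin{equation*}
Z-1\le\frac1n\sum_js_je^{-s_j/\alpha}\le\frac{(K+1)\alpha}{n}.
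\end{equation*}
Under $p_0$ the regret is $\log Z$. Under $p_j$ the training data are all zero with probability $e^{-s_j}$. Using $(1-\lambda_j)^\alpha\le1-\lambda_j$, we get
\begin{align*}
\E e^{(\alpha-1)L}&\le Z^{\alpha-1}\big[1+\lambda_j(e^{-s_j/\alpha}-e^{-s_j})\big]\\
&\le Z^{\alpha-1}\Big[1+\frac{\alpha-1}{\alpha n}s_j^2e^{-s_j/\alpha}\Big].
\end{align*}
Since $s^2e^{-s/\alpha}\le\alpha^2$, this shows that $C_\alpha\le(K+2)\alpha/n$. The case $\alpha=1$ follows by monotonicity.

Now fix $r\in(0,1)$ and suppose that $\sigma(\hp)\le\sigma\triangleq r\sqrt{K/(2n)}$. Apply \eqref{eq:twoslope} to $p_0$, $p_j$ and $E=\{j\}$. Here $H=s_j+O(\log n)$, and $\lambda_j=(1-o(1))s_j/n$ because $s_j\le n^{3/4}$. Hence, uniformly in $j$,
\begin{equation*}
Q(j)\ge(1-o(1))\frac{s_j}{n}e^{-2\sqrt{\sigma s_j}}.
\end{equation*}
On the other hand, $1-Q(0)\le D(p_0\|Q)\le\sigma$. Summing over $j$ gives
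\begin{align*}
\sigma&\ge\frac{1-o(1)}{n}\Big[K\int_{s_1}^{s_N}e^{-2\sqrt{\sigma s}}ds-\frac1\sigma\Big]\\
&=(1-o(1))\frac{K}{2n\sigma},
\end{align*}
since $\sigma s_1\to0$, $\sigma s_N\to\infty$ and $K\to\infty$. This says that $r^2\ge1-o(1)$, which is false for large $n$.
\end{IEEEproof}

\section{The Minimal Slope for IID Sources}

We now turn to memoryless sources, whose binary case is the example studied in~\cite{source}. Let $\mathcal X=\{1,\dots,k\}$ with $k\ge2$ fixed, and put $d=k-1$ and $t=n\ell$. Let $t_i$ and $\ell_i$ count the symbol $i$ in $x^n$ and in $y$, so that $p_\theta(y)=\prod_i\theta_i^{\ell_i}$. For $0\le\delta<1/k$, let $\Theta_\delta$ be the set of probability vectors with all entries at least $\delta$. Implied constants may depend on $k$, $\delta$ and other quantities declared fixed. All estimates are uniform in $\theta$, $x^n$ and $y$.

Write $\hth_i=t_i/t$, $\mu_i=t_i/n$, and $|v|=\sum_iv_i$ for a nonnegative vector $v$. The function $\kappa(u,v)=u\log(u/v)-u+v$ satisfies
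\begin{equation}\label{eq:kappa}
(\sqrt u-\sqrt v)^2\le\kappa(u,v)\le(u-v)^2/v.
\end{equation}
From now on,
\begin{equation*}
S=tD(\hth\|\theta)=\sum_iS_i,\qquad S_i=\kappa(t_i,t\theta_i).
\end{equation*}
Agrawal~\cite{agrawal} proved that, for every $t$ and $\theta$,
\begin{equation}\label{eq:mgf}
\E e^{\gamma S}\le(1-\gamma)^{-d},\qquad0\le\gamma<1.
\end{equation}

Our building block is the conditional add-one predictor with the training counts divided by $a>0$,
\begin{equation}
q_a(y_{j+1}=i\,|\,x^n,y^j)=\frac{t_i/a+\ell_i^{(j)}+1}{t/a+j+k},
\end{equation}
where $\ell_i^{(j)}$ counts $i$ in $y^j$. This is the mixture of $p_{\theta'}$ over a Dirichlet vector $\theta'$ with parameters $v_i=t_i/a+1$, a power prior in the sense of~\cite{ibrahim}. Put $\lambda=\ell\theta'$, $g=a/n$ and $g'=\ell/|v|$. Direct computation gives
\begin{equation}\label{eq:dirmean}
g'\le g,\qquad gv_i=\mu_i+g,\qquad|g'v_i-\mu_i|\le kg.
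\end{equation}
We can write $\theta'=\Gamma/|\Gamma|$, where the $\Gamma_i$ are independent Gamma variables with shapes $v_i$ and unit scale. Since $|\Gamma|$ is independent of $\theta'$, we have $\lambda=\E[g'\Gamma\,|\,\theta']$. Hence
\begin{equation}\label{eq:convex}
\E\,\phi(\lambda)\le\E\,\phi(g'\Gamma)\quad\text{for every convex }\phi.
\end{equation}
Finally, let $\bar q_\rho$ be the average of $q_a$ over $a=G_\rho$. We often drop $x^n$ from the notation.

\begin{lem}\label{lem:point}
For all $a,\rho>0$,
\begin{align}
\log\frac{p_\theta(y)}{q_a(y)}&\le\frac Sa+\frac{ka}n,\label{eq:qa}\\
\log\frac{p_\theta(y)}{\bar q_\rho(y)}&\le\frac{k}{2\rho n}+2\sqrt{(\rho+k/n)S}.\label{eq:qbar}
\end{align}
\end{lem}
\begin{IEEEproof}
We use the usual telescoping of maximum likelihoods. For a nonnegative vector $u\neq 0$, let $F(u)=\max_\theta\sum_iu_i\log\theta_i=\sum_iu_i\log(u_i/|u|)$. Then
\begin{equation*}
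\log p_\theta(y)-S/a\le F\big((t_i/a+\ell_i)_i\big)-F\big((t_i/a)_i\big).
\end{equation*}
Adding one to $u_i$ multiplies $e^{F(u)}$ by $h(u_i)/h(|u|)$, where $h(s)=(1+s)^{1+s}/(es^s)\in[s,s+1]$. This factor is at most $(u_i+1)/|u|$. Adding the symbols of $y$ one at a time, we obtain
\begin{equation*}
p_\theta(y)e^{-S/a}\le q_a(y)\prod_{j=0}^{\ell-1}\Big(1+\frac{k}{t/a+j}\Big)\le q_a(y)e^{ka/n}.
\end{equation*}
This is \eqref{eq:qa}, and \eqref{eq:qbar} follows from it by \eqref{eq:chi}.
\end{IEEEproof}

Pointwise bounds are too weak at small orders, where positive and negative values of $L$ cancel. There we use the following lemma.

\begin{lem}\label{lem:low}
Let $a\ge4$ and $M,b,w\ge0$ be constants. For each $x^n$, let $u$ be a vector with
\begin{equation*}
u_i\ge\max\{t_i,1\},\quad\sum_i\kappa(t_i,u_i)\le M,\quad|u|-t\le nb,
\end{equation*}
and let $f\ge0$ be a function with $\sum_yf(y)\le w$. Put $\tth=u/|u|$ and
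\begin{equation}\label{eq:maxpred}
\hp(y|x^n)=\frac1Z\max\{p_{\tth}(y),\,e^{-b}q_a(y),\,f(y)\},
\end{equation}
where $Z=Z(x^n)$ is the normalization. Then $Z\le1+ka/n+w$, and for $1\le\alpha\le a/2$,
\begin{multline}\label{eq:low}
R_\alpha(\hp)\le\frac{ka}n+w\\
+\frac\alpha n\,e^{\alpha(b+ka/n)}\Big[\frac{M}{(1-\alpha/a)^{d}}+O(1+\sqrt M)\Big].
\end{multline}
\end{lem}
\begin{IEEEproof}
Since $(t/|u|)^\ell\ge e^{-b}$,
\begin{equation}\label{eq:plug}
p_{\tth}(y)\ge e^{-b}\prod_i(u_i/t)^{\ell_i}\ge e^{-b}p_{\hth}(y).
\end{equation}
Together with \eqref{eq:qa} at $\theta=\hth$, this gives
\begin{align*}
\sum_y(e^{-b}q_a-p_{\tth})^+&\le\sum_y(q_a-p_{\hth})^+\\
&=\sum_y(p_{\hth}-q_a)^+\le\frac{ka}n,
\end{align*}
which proves the bound on $Z$.

It suffices to prove \eqref{eq:low} for $\alpha>1$. Let $B=b+ka/n+S/a$ and $\psi=\max\{p_{\tth},e^{-B}p_\theta\}$. By \eqref{eq:qa}, $Z\hp\ge\psi$. For $0\le r\le e^B$, a comparison of second derivatives shows that
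\begin{equation*}
r^\alpha\le1+\alpha(r-1)+\alpha(\alpha-1)e^{\alpha B}\kappa(r,1).
\end{equation*}
Take $r=p_\theta/\psi$, multiply by $\psi$, and sum over $y$. We have $\sum_y\psi\ge1$. Also $\kappa(p_\theta,\psi)\le\kappa(p_\theta,p_{\tth})$, because $\psi$ lies between $p_{\tth}$ and $p_\theta$. Hence
\begin{equation*}
\sum_yp_\theta^\alpha\psi^{1-\alpha}\le1+\alpha(\alpha-1)e^{\alpha B}\ell D(\theta\|\tth).
\end{equation*}
Averaging over $X^n$ and taking logarithms,
\begin{equation}\label{eq:lowmid}
R_\alpha(\hp,\theta)\le\frac{ka}n+w+\frac\alpha n\E\big[e^{\alpha B}\,tD(\theta\|\tth)\big].
\end{equation}

It remains to bound the divergence. With $\nu_i=t\theta_i$,
\begin{equation*}
tD(\theta\|\tth)=\sum_i\kappa(\nu_i,u_i)-\kappa(t,|u|)\le\sum_i\kappa(\nu_i,u_i).
\end{equation*}
The map $s\mapsto\sqrt{\kappa(s^2,u_i)}$ is $\sqrt2$-Lipschitz on $[0,\sqrt{u_i}]$. Indeed, with $z=\log(u_i/s^2)>0$, its squared derivative is $z^2/(e^z-1-z)\le2$. By \eqref{eq:kappa}, $|\sqrt{\nu_i}-\sqrt{t_i}|\le\sqrt{S_i}$. So, if $\nu_i\le u_i$,
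\begin{equation*}
\sqrt{\kappa(\nu_i,u_i)}\le\sqrt{\kappa(t_i,u_i)}+\sqrt{2S_i}.
\end{equation*}
If $\nu_i>u_i$, then $\sqrt{\nu_i}-\sqrt{u_i}\le\sqrt{S_i}$, and since $u_i\ge1$,
\begin{equation*}
\sqrt{\kappa(\nu_i,u_i)}\le\frac{\nu_i-u_i}{\sqrt{u_i}}\le2\sqrt{S_i}+S_i.
\end{equation*}
Minkowski's inequality now gives $tD(\theta\|\tth)\le(\sqrt M+2\sqrt S+S)^2$, which is at most $M+O(1+\sqrt M)e^{S/4}$. Insert this into \eqref{eq:lowmid} and use \eqref{eq:mgf} with $\gamma=\alpha/a$ and with $\gamma=3/4$.
\end{IEEEproof}

We first record what is achievable when $\alpha$ is known. This serves only as a benchmark, and we do not optimize the constants.

\begin{thm}\label{thm:known}
Fix $0\le\delta<1/k$. For the i.i.d.\ class with parameter set $\Theta_\delta$, uniformly in $n\ge4$ and $\ell\ge1$, we have $C_\alpha=O(\alpha/n)$ for all $\alpha\ge1$, and $C_\alpha=\Omega(\alpha/n)$ for $1\le\alpha\le n$. In particular, $\eps^*$ is of order $1/n$.
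\end{thm}
\begin{IEEEproof}
For $\alpha\le\sqrt n$, apply Lemma~\ref{lem:low} with $u_i=t_i+1$, $M=k$, $b=k/n$, $a=4\alpha$ and $f=0$. For $\alpha>\sqrt n$, \eqref{eq:qa} and \eqref{eq:mgf} give
\begin{equation*}
R_\alpha(q_{2\alpha})\le\frac{2k\alpha}n+\frac{d\log2}{\alpha-1}=O(\alpha/n).
\end{equation*}

For the lower bound, let $p_\pm$ have $\theta_1=1/k\pm\beta/\sqrt\ell$, $\theta_2=1/k\mp\beta/\sqrt\ell$, and all other entries $1/k$. For $\beta>0$ below a small constant, both sources are in the class and $D(p_+\|p_-)\le c_1\beta^2$. With $\omega=1/\sqrt\ell$, the mean of $\sin(\omega(\ell_1-\ell_2))$ under $p_\pm$ is $\pm\Delta$, where $\Delta=\operatorname{Im}\varphi^\ell$ and
\begin{equation*}
\varphi=1-\tfrac2k(1-\cos\omega)+2\mathrm i\beta\omega\sin\omega.
\end{equation*}
For small $\beta$ we have $|\varphi|^\ell\ge\frac12$ and $\ell\arg\varphi\in[\beta,4\beta]$, so $\Delta\ge\beta/4$. Thus a randomized map sends $p_\pm$ to a bit with mean $(1\pm\Delta)/2$.

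Let $\alpha>1$. For any distribution $q$, the two numbers $\sum_yp_\pm^\alpha q^{1-\alpha}$ are at least $1$. By data processing and convexity, their average is at least
\begin{align*}
\Phi&=\tfrac12\big[(1+\Delta)^\alpha+(1-\Delta)^\alpha\big]\\
&\ge\max\big\{1+\tfrac14\alpha(\alpha-1)\Delta^2,\ \tfrac12e^{\alpha\Delta/2}\big\}.
\end{align*}
The standard bound $\sum\min\{P,P'\}\ge\frac12e^{-D(P\|P')}$~\cite[Lemma 2.6]{tsybakov} applies to the two laws of $X^n$. Hence, for any predictor, the larger regret $R$ under the two sources satisfies
\begin{equation*}
e^{(\alpha-1)R}\ge1+\tfrac12e^{-c_1n\beta^2}(\Phi-1)\ge\tfrac12e^{-c_1n\beta^2}\Phi.
\end{equation*}
Take $\beta=c\alpha/n$ with $c$ small. The last expression gives $(\alpha-1)R\ge c\alpha^2/(16n)-\log4$, which settles $c_2\sqrt n\le\alpha\le n$ for a large constant $c_2$. For $1<\alpha\le c_2\sqrt n$, take $\beta=c/\sqrt n$ and use the middle expression. The case $\alpha=1$ follows by letting $\alpha\downarrow1$ for these two sources.
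\end{IEEEproof}

The main result of this section shows that a single predictor is far from this benchmark.

\begin{thm}\label{thm:iid}
Consider all i.i.d.\ sources on $k$ symbols, with $k$ fixed. Let $n\to\infty$, with $\ell=\ell(n)\ge1$ arbitrary.

(a) Let $m/\log n\to\infty$ and $m/n\to0$. If $R_1(\hp)\le(1+o(1))dm/n$, then for every fixed $c>0$,
\begin{equation}\label{eq:trade}
R_{cm}(\hp)\ge\log^+(c/e)-o(1).
\end{equation}
There is a predictor with this average regret, not depending on $c$, such that $R_{cm}(\hp)\to\log^+(c/e)$ for every fixed $c>0$.

(b) The minimal slope is
\begin{equation}
\sigma^*=(1+o(1))\,\frac1e\sqrt{\frac{k-1}{n}}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $\rho=\sqrt{d/n}/e$. We first prove the lower bounds, and then construct a predictor that meets them.

Let $p_0$ be the source that always emits $k$. For $i<k$, let $E_i$ be the event that $y$ contains a symbol other than $k$, and that the first such symbol is $i$. By Lemma~\ref{lem:two}, $\sum_iQ(E_i)\le D(p_0\|Q)\le R_1(\hp)$. So $Q(E_i)\le R_1(\hp)/d$ for some $i$. Let $p_1$ be the source on $\{i,k\}$ with $\theta_k=e^{-\alpha/t}$. Then $p_1(E_i)=1-e^{-\alpha/n}$ and $nD(p_0\|p_1)=\alpha$. If $\alpha/\log n\to\infty$ and $\alpha/n\to0$, then $H/(\alpha-1)\to1$, and \eqref{eq:two} becomes
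\begin{equation}\label{eq:conflict}
R_\alpha(\hp)\ge\log\frac{d\alpha}{e\,nR_1(\hp)}-o(1).
\end{equation}
Together with $R_\alpha\ge0$, this proves \eqref{eq:trade}. If $\sigma(\hp)\le r\rho$ for a fixed $r\in(0,1)$, then \eqref{eq:conflict} at $\alpha=1/\rho$ gives $r\ge1-\log r-o(1)$. This is false for large $n$, which proves the lower bound in (b).

For the construction, let $m$ be as in (a), and put
\begin{equation*}
\eta=m/n,\qquad\zeta=\eta^{-4/9},\qquad\rho'=\zeta^2/n.
\end{equation*}
Note that $\rho'm=\eta^{1/9}\to0$. Call the symbol $i$ \emph{rare} if $\mu_i\le\eta^{2/3}$, and \emph{common} otherwise. For large $n$ at most $d$ symbols are rare. For common $i$, let $u_i=t_i$. For rare $i$, let $u_i>t_i$ solve
\begin{equation}
\kappa(t_i,u_i)=m.
\end{equation}
This is an upper confidence bound of the kind used for bandits~\cite{klucb}. From $\kappa(t_i,u_i)\le u_i-t_i$ and \eqref{eq:kappa}, a rare symbol has
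\begin{equation}\label{eq:ucb}
m\le u_i-t_i\le m+2\sqrt{mt_i}\le3n\eta^{5/6}.
\end{equation}
Let $\cT$ be the set of $y$ that contain at most one occurrence of a rare symbol in total and satisfy $|\ell_i-\mu_i|\le\zeta\sqrt{\mu_i}$ for all common $i$. We use the predictor \eqref{eq:maxpred} with
\begin{equation*}
M=dm,\quad b=3d\eta^{5/6},\quad a=m^{2/3},\quad f=\mathbf 1_{\cT^c}\,\bar q_{\rho'}.
\end{equation*}

We claim that $f$ has total mass $o(\eta)$. Consider the component $q_{gn}$ of $\bar q_{\rho'}$. The fourth central moment of $\Gamma_i$ is $3v_i^2+6v_i\le9v_i^2$. Hence \eqref{eq:dirmean} and \eqref{eq:convex} give
\begin{equation*}
\E\lambda_i^2\le2(\mu_i+g)^2,\quad\E(\lambda_i-\mu_i)^4=O(g^2\mu_i^2+g^4).
\end{equation*}
Under $\bar q_{\rho'}$, $g$ is distributed as $\eta^{8/9}G_1$. Given $\theta'$, two or more occurrences of rare symbols have probability at most $(\sum_{i\text{ rare}}\lambda_i)^2$, whose mean is $O(\eta^{4/3})$. Given $\theta'$, the count $\ell_i$ is binomial with mean $\lambda_i$ and fourth central moment at most $3\lambda_i^2+\lambda_i$. So, for common $i$, $\E(\ell_i-\mu_i)^4=O(\mu_i^2+\mu_i)$. By Markov's inequality,
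\begin{equation*}
\bar q_{\rho'}(\cT^c)=O(\eta^{4/3}+\eta^{-2/3}\zeta^{-4})=O(\eta^{10/9}),
\end{equation*}
as claimed. Lemma~\ref{lem:low} now gives $Z\le1+o(\eta)$ and
\begin{equation}\label{eq:small}
R_\alpha(\hp)\le(1+o(1))\,\alpha d\eta
\end{equation}
uniformly over any range of orders on which $\alpha(\eta^{5/6}+m^{-2/3})\to0$. This includes $\alpha=1$.

Next we bound $L$ pointwise. Let $y\in\cT$ and $\nu_i=t\theta_i$. By \eqref{eq:plug},
\begin{equation*}
L\le\log Z+b+\sum_i\ell_i\log(\nu_i/u_i).
\end{equation*}
If $i$ is rare and $\nu_i=ru_i$ with $r>1$, then by \eqref{eq:ucb},
\begin{align*}
S\ge\kappa(t_i,ru_i)&=m+(r-1)u_i-t_i\log r\\
&\ge m+(r-1)(u_i-t_i)\ge rm.
\end{align*}
So the rare symbols contribute at most $\log^+(S/m)$ in total. If $i$ is common, we use $\log s\le2(\sqrt s-1)\le s-1$ and \eqref{eq:kappa} to get
\begin{align*}
\ell_i\log\frac{\nu_i}{t_i}&\le2(\ell_i-\mu_i)\Big(\sqrt{\frac{\nu_i}{t_i}}-1\Big)+\frac{\nu_i-t_i}n\\
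&\le2\sqrt{\rho'S_i}+\frac{\nu_i-t_i}n.
\end{align*}
Since $|\nu|=t$, the last terms sum over the common symbols to at most $\sum_{i\text{ rare}}\mu_i\le d\eta^{2/3}$. Therefore
\begin{equation}\label{eq:pointwise}
L\le O(\eta^{2/3})+\log^+(S/m)+2\sqrt{k\rho'S}.
\end{equation}
For $y\notin\cT$ the same bound follows from \eqref{eq:qbar}, because $k/(2\rho'n)=O(\eta^{8/9})$ and $\rho'+k/n\le k\rho'$ for large $n$.

To finish (a), let $\alpha=cm$ and fix $\gamma\in(0,1)$. We have
\begin{align*}
\log^+\frac Sm&\le\log^+\frac{c}{e\gamma}+\frac{\gamma S}\alpha,\\
2\sqrt{k\rho'S}&\le\frac{2k\rho'\alpha}{1-\gamma}+\frac{(1-\gamma)S}{2\alpha}.
\end{align*}
Since $\rho'\alpha\to0$ and $\alpha\to\infty$, \eqref{eq:pointwise} and \eqref{eq:mgf} give $R_\alpha(\hp)\le\log^+(c/(e\gamma))+o(1)$. Now let $\gamma\uparrow1$.

To finish (b), take $m=\sqrt{n/d}/e$, so that $d\eta=\rho=1/(e^2m)$. For $\alpha\le n^{0.3}$, \eqref{eq:small} gives $R_\alpha(\hp)/\alpha\le(1+o(1))\rho$. Since $\log^+s\le\frac2e\sqrt s$ and $\rho'=o(\rho)$, \eqref{eq:pointwise} implies
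\begin{equation*}
L\le O(n^{-1/3})+2\sqrt{(1+o(1))\rho S}.
\end{equation*}
For $\alpha>n^{0.3}$ and fixed $\gamma\in(0,1)$, Lemma~\ref{lem:tail} and \eqref{eq:mgf} then give $R_\alpha(\hp)/\alpha\le(1+o(1))\rho/\gamma+O(n^{-0.6})$. Letting $\gamma\uparrow1$ concludes the proof.
\end{IEEEproof}

Equation~\eqref{eq:conflict} applies in particular to every predictor with average regret $O(1/n)$, such as the minimax conditional mixture of~\cite[Theorem 1]{source}. For $\log n\ll\alpha\ll n$, such a predictor has $\alpha$-regret at least $\log\alpha-O(1)$, which diverges, although $C_\alpha\to0$.

\section{Extension to the Interior of the Simplex}

The lower bound of Theorem~\ref{thm:iid} uses a vertex of the simplex. When the boundary is removed and the batches are long, the loss becomes logarithmic, but it does not disappear.

\begin{thm}\label{thm:interior}
Fix $k\ge2$ and $0<\delta<1/k$. For the i.i.d.\ class with parameter set $\Theta_\delta$, if $n\to\infty$ and $\ell/\log n\to\infty$, then
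\begin{equation}
\sigma^*=(1+o(1))\frac{\log n}{n}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Fix $r\in(\frac12,1)$ and suppose that $\sigma(\hp)\le\sigma\triangleq r^2(\log n)/n$. Let $h=\sqrt{2d(\log n)/(k^2\ell)}$, so that $h\to0$ and $h\sqrt\ell\to\infty$. Let $p_0$ be the uniform source. Let $p_1$ have $\theta_1=1/k+(1-r)h$ and all other entries equal. Put $E=\{\ell_1/\ell\ge1/k+h\}$. Expanding the binary divergence to second order gives
\begin{gather*}
D(p_0\|p_1)=\big((1-r)^2+o(1)\big)\log n,\\
p_0(E)\le n^{-1+o(1)},\qquad p_1(E)\ge n^{-r^2-o(1)}.
\end{gather*}
The second estimate is Chernoff's bound. The third follows from Stirling's formula, applied to the $\lceil\sqrt\ell\rceil$ smallest values of $\ell_1$ in $E$. Thus $H=((1-r)^2+o(1))n\log n$, and \eqref{eq:twoslope} gives
\begin{equation*}
Q(E)\ge n^{-r^2-2r(1-r)-o(1)}=n^{-1+(1-r)^2-o(1)}.
\end{equation*}
By data processing and \eqref{eq:kappa},
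\begin{align*}
\sigma\ge D(p_0\|Q)&\ge\big(\sqrt{Q(E)}-\sqrt{p_0(E)}\big)^2\\
&\ge n^{-1+(1-r)^2-o(1)}.
\end{align*}
This is false for large $n$, which proves the lower bound.

For the upper bound, fix $\xi>0$ and put
\begin{equation*}
z=\sqrt{2(1+\xi)\log n},\quad z_0=(1+\xi)z,\quad\rho=\frac{z_0^2}{2n},
\end{equation*}
so that $\rho=(1+\xi)^3(\log n)/n$. Call $x^n$ \emph{regular} if $\hth\in\Theta_{\delta/2}$. For irregular $x^n$, let $\hp=\bar q_\rho$. For regular $x^n$, let $U_i=(\ell_i-\mu_i)/\sqrt{\mu_i}$ and $\cT=\{y:\|U\|_2\le z_0\}$, and let
\begin{equation}
\hp(y|x^n)=\frac1Z\max\{p_{\hth}(y),\ 2\cdot\mathbf 1_{\cT^c}(y)\,\bar q_\rho(y)\}.
\end{equation}

We first show that $Z=1+O(1/n)$. The vector $U$ is orthogonal to $(\hth_i^{1/2})_i$. Take a sufficiently fine net of the unit sphere in this hyperplane, of size depending only on $k$ and $\xi$. Then $\|U\|_2>z_0$ implies $T>z$ for one of $O(1)$ statistics
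\begin{equation*}
T=\frac1{\sqrt\ell}\sum_ic_i\ell_i,\qquad\sum_i\hth_ic_i=0,\quad\sum_i\hth_ic_i^2=1.
\end{equation*}
The $c_i$ are bounded, so $f_i\triangleq e^{zc_i/\sqrt\ell}-1=o(1)$. Moreover, $\sum_i\mu_if_i=(1+o(1))z^2/2$ and $\sum_i\mu_if_i^2=(1+o(1))z^2$. Under $q_{gn}$ with $g\le2$, \eqref{eq:convex} and \eqref{eq:dirmean} give
\begin{align*}
\E e^{zT}\le\E e^{\sum_i\lambda_if_i}&\le\prod_i(1-g'f_i)^{-v_i}\\
&\le\exp\{(1+o(1))(1+g)z^2/2\},
\end{align*}
uniformly in $g$. Under $\bar q_\rho$ we have $g=W^2/z_0^2$. So $\Pr(g>2)\le n^{-2}$, and $\E e^{(1+o(1))gz^2/2}=O(1)$ because $z_0/z=1+\xi$. By Markov's inequality,
\begin{equation*}
\bar q_\rho(T>z)\le n^{-2}+O\big(e^{-(1-o(1))z^2/2}\big)=O(1/n),
\end{equation*}
which proves the bound on $Z$.

Next we show that, for all $\theta\in\Theta_\delta$,
\begin{equation}\label{eq:intpoint}
L\le O(1/n)+2\sqrt{(1+o(1))\rho S}.
\end{equation}
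For irregular $x^n$, Pinsker's inequality gives $S\ge\delta^2t/2$. Then $\rho S\to\infty$, and \eqref{eq:intpoint} follows from \eqref{eq:qbar}. For regular $x^n$ and $y\notin\cT$, it follows from \eqref{eq:qbar} because $k/(2\rho n)\le\log2$ for large $n$. For regular $x^n$ and $y\in\cT$, let $r_i=\log(\theta_i/\hth_i)$ and $V=\sum_i\mu_ir_i^2$. Then
\begin{equation*}
\log\frac{p_\theta(y)}{p_{\hth}(y)}=\sum_i(\ell_i-\mu_i)r_i-\frac Sn\le z_0\sqrt V-\frac Sn.
\end{equation*}
Since $r_i\ge\log\delta$, we have $S/n=\sum_i\mu_i(e^{r_i}-1-r_i)\ge cV$ for a constant $c>0$. If $V\ge z_0^2/c^2$, the right side above is at most zero. Otherwise $V=o(\ell)$, so every $r_i$ is $o(1)$ and $V=(2+o(1))S/n$. This again gives \eqref{eq:intpoint}.

Finally we treat the small orders. For regular $x^n$, Hoeffding's lemma gives
\begin{equation*}
D_\alpha(p_\theta\|p_{\hth})\le\ell D(\theta\|\hth)+\tfrac12(\alpha-1)\ell\max_ir_i^2.
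\end{equation*}
Both $D(\theta\|\hth)$ and $\max_ir_i^2$ are $O(\|\theta-\hth\|_2^2)$, which is $O(S/t)$ by Pinsker's inequality. For irregular $x^n$ and large $n$, we have $S/n\ge\delta^2\ell/2\ge9\rho n$, and so $L\le3\sqrt{\rho S}\le S/n$. Thus there is a constant $A\ge1$ such that, for every $x^n$ and $\alpha\ge1$,
\begin{equation*}
D_\alpha\big(p_\theta\|\hp(\cdot|x^n)\big)\le O(1/n)+A\alpha S/n.
\end{equation*}
For $\alpha\le\sqrt{n/(2A)}$, \eqref{eq:mgf} with $\gamma=A\alpha(\alpha-1)/n$ gives $R_\alpha(\hp)=O(\alpha/n)$, the case $\alpha=1$ following by monotonicity. For larger $\alpha$ and fixed $\gamma\in(0,1)$, Lemma~\ref{lem:tail}, \eqref{eq:intpoint} and \eqref{eq:mgf} give
\begin{equation*}
R_\alpha(\hp)/\alpha\le(1+o(1))\rho/\gamma+O(1/n).
\end{equation*}
Letting $\gamma\uparrow1$ and $\xi\downarrow0$ concludes the proof.
\end{IEEEproof}

The results for memoryless sources can also be stated as a direct comparison with the conditional capacity.

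\begin{cor}
For fixed $k\ge2$ and $n\to\infty$, the ratio
\begin{equation}
\inf_{\hp}\ \sup_{1\le\alpha\le n}\frac{R_\alpha(\hp)}{C_\alpha}
\end{equation}
is of order $\sqrt n$ for the class of all i.i.d.\ sources, with any $\ell$. It is of order $\log n$ for the class with parameter set $\Theta_\delta$, if $0<\delta<1/k$ is fixed and $\ell/\log n\to\infty$.
\end{cor}
\begin{IEEEproof}
By Theorem~\ref{thm:known}, $C_\alpha$ is of order $\alpha/n$ on this range, so the upper bounds follow from Theorems~\ref{thm:iid} and~\ref{thm:interior}. The proofs of the lower bounds on $\sigma^*$ use only the order $1$ and one further order. That order is $e\sqrt{n/d}$ in Theorem~\ref{thm:iid}, and $1+\sqrt{H/\sigma}=(1+o(1))n(1-r)/r$ in Theorem~\ref{thm:interior}. Both are at most $n$ for large $n$.
\end{IEEEproof}

\end{document}
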